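\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{mathrsfs}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\expec}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\tr}{tr}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\sm}{\setminus}
\newcommand{\real}{\mathbf{R}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cD}{\mathscr{D}}

\title{Which sensitivity measures detect interactions?\\
A L\'evy--Khintchine formula}
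\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The Sobol interaction index of a model with two independent inputs
  is zero if and only if the model is additive. Recent theories replace
  the variance by an arbitrary measure of the output's uncertainty and
  define interaction effects by the same formula. We determine the
  measures for which the equivalence survives. Among all continuous
  concave functionals of the law of a bounded output $Y\in\real^m$,
  they are those of the form
  \[
    \tfrac12\tr(\Sigma\cov Y)+\int\Ent(e^{s\cdot Y})\,\nu(\diff s),
  \]
  where $\Ent$ is the entropy functional and $(\Sigma,\nu)$ is a unique
  nondegenerate pair made of a positive semidefinite matrix and a
  measure. No parametric form, invariance or differentiability is
  assumed. The same formula describes all such functionals that satisfy
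  the Efron--Stein inequality with equality for sums. It follows that
  interactions can be detected exactly by indices oriented towards the
  tails, and that they cannot be by robust, quantile-based or
  bounded-kernel indices. For any number of inputs, we find all the
  weighted factorial effects that detect pairwise interactions; with
  equal or Shapley weights only the variance remains. Under a
  differentiability condition we also show that additivity is, up to a
  change of scale, the only notion of non-interaction that a
  subadditive sensitivity measure can express.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $Y=f(X)$ be the output of a model whose inputs $X_1,\dots,X_d$ are
drawn independently at random. A global sensitivity analysis is
expected to tell which inputs matter and which of them interact. The
indices of Sobol~\cite{sobol} answer both questions exactly. A total
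index vanishes if and only if the input can be removed from the model,
and, with two inputs, the interaction index vanishes if and only if
$f(X)=f_1(X_1)+f_2(X_2)$.

Sobol indices measure uncertainty by the variance, and many
replacements for the variance have been proposed. Much is known about
which of them still answer the first question. This paper is about the
second.

\subsection{Sensitivity measures}

We work in the framework of Mazo~\cite{mazo}. A \emph{Dirac test} is a
nonnegative functional $\phi$ of a probability measure whose zeros are
exactly the Dirac measures. Put $D=\set{1,\dots,d}$. The
\emph{sensitivity measure} induced by $\phi$ is the set function
\begin{equation}
  \label{eq:tau}
  \tau(A)=\expec\phi\bigl(\Pr\set{f(X)\in\cdot\mid X_{D\sm A}}\bigr)
  \qquad(A\subset D).
\end{equation}
The variance gives the total Sobol indices. Other tests give the total
versions of kernel indices~\cite{daveiga} and of indices based on
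contrasts or scores~\cite{fort,fissler}. Whatever the test, $\tau(A)=0$
if and only if the inputs in $A$ can be removed~\cite[Theorem~1]{mazo}.

Mazo reads $\tau$ as the response of a two-level factorial experiment
and defines interactions as its factorial effects. With two inputs the
\emph{interaction effect} is
\begin{equation}
  \label{eq:I}
  I=\tau(\set{1,2})-\tau(\set1)-\tau(\set2).
\end{equation}
For the variance, $-I$ is the Sobol index of $\set{1,2}$.

\subsection{Is an interaction effect an interaction?}
\label{sec:question}

Consider the robust test $\phi=\frac12\expec|Y-Y'|$ suggested
in~\cite{mazo}, where $Y'$ is an independent copy of $Y$. Let
$Y=X_1+X_2$ be the sum of two fair bits. Then
$\tau(\set1)=\tau(\set2)=1/4$ and $\tau(\set{1,2})=3/8$, so that
$I=-1/8$. One third of the output's uncertainty is attributed to an
interaction, although the model is a sum.

Call a Dirac test \emph{faithful} if $I$ vanishes exactly for additive
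models. Which tests are faithful? One might guess that only the
variance is, since it adds up over independent summands. The guess is
wrong, because a test need not be invariant under shifts of the output.
Write $Q_y$ for the translate of the law $Q$ by $y$. The absence of
interaction in sums is the identity
\begin{equation}
  \label{eq:leibniz}
  \phi(Q*N)=\int\phi(Q_y)\,N(\diff y)+\int\phi(N_x)\,Q(\diff x),
\end{equation}
which is a Leibniz rule for the convolution.

\subsection{Earlier work}

Interaction terms for general quantities of interest are obtained by
M\"obius inversion in~\cite{ilidrissi}. Da Veiga~\cite{daveiga} points
out that, for moment-independent indices, nothing guarantees that such
a term measures a pure interaction, and proves an ANOVA-like
decomposition for kernel indices. This fixes the sign of $I$ but not
its zeros: the test of Section~\ref{sec:question} is a kernel test.
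Fissler and Pesenti~\cite{fissler} define interactions for score-based
indices. To our knowledge the faithful tests have not been described in
any of these classes.

The inequality $I\le0$ is known in probability as tensorization. For
the variance it is the Efron--Stein inequality, and its validity for
the entropy is classical~\cite{blm}. Among the functionals of the
special form $\expec\Phi(Y)-\Phi(\expec Y)$, those that tensorize are
characterized by the concavity of $1/\Phi''$~\cite{lo,chafai,wolff}.
Chafa\"{\i}~\cite{chafai} notes that $1/\Phi''$ is affine for both the
variance and the entropy.

Another line of work classifies the solutions of
$\phi(Q*N)=\phi(Q)+\phi(N)$ under continuity or monotonicity
conditions~\cite{mattner,mpst,whitmeyer}. For Dirac tests this is the
shift-invariant case of~\eqref{eq:leibniz}, and it excludes all the
entropy terms found below. Finally, K\"onig and Milman~\cite{km} show
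that the Leibniz rule for pointwise products of functions is solved
only by combinations of $g'$ and $g\log|g|$. Our formula is reminiscent
of theirs, though we use neither their result nor their method.

\subsection{Main contributions}

We find all the faithful Dirac tests that are continuous and concave,
for scalar or vector outputs (Theorem~\ref{thm:main}). Concavity only
says that first-order indices are never negative. The answer has the
shape of the L\'evy--Khintchine formula, with the variance in the role
of the Gaussian part and the entropies of $e^{s\cdot Y}$ in the role of
the jumps. That these tests are faithful follows from the classical
tensorization identities. The main work is to prove that there are no
others.

Three results follow. No faithful test grows more slowly than the
variance, so that a robust analysis necessarily misreports interactions
(Corollary~\ref{cor:variance}). For $d$ inputs, we list all the choices
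of a test and of weights whose factorial effects detect pairwise
interactions (Theorem~\ref{thm:weights}). And for differentiable
subadditive tests, replacing sums by another way of combining two
inputs yields nothing new beyond a change of the output's scale
(Theorem~\ref{thm:scale}).

Section~\ref{sec:faithful} states the classification.
Section~\ref{sec:easy} proves its two short implications and
Section~\ref{sec:hard} the remaining one. Weights are treated in
Section~\ref{sec:weights} and changes of scale in
Section~\ref{sec:scale}. Section~\ref{sec:conclusion} concludes.

\section{Faithful Dirac tests}
\label{sec:faithful}

We fix the setting, state the main theorem, and draw its first
consequences.

\subsection{Definitions}

Let $\cP$ be the set of compactly supported probability measures on
$\real^m$. Dirac tests are finite functionals on $\cP$, and $\phi(Y)$
stands for $\phi$ evaluated at the law of $Y$. A \emph{model} is a
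bounded Borel function $f$ with values in $\real^m$, together with
independent inputs. Since Euclidean spaces are Borel isomorphic, it
makes no difference whether each input is a number or a vector.

Inputs $i$ and $j$ \emph{do not interact} if
$f(X)=f_1(X_{D\sm\set j})+f_2(X_{D\sm\set i})$ almost surely for some
bounded Borel functions $f_1,f_2$. When $d=2$ the model is then called
\emph{additive}.

\begin{definition}[admissible test]
  A Dirac test $\phi$ is admissible if it is concave on $\cP$ and
  continuous, in the sense that $\phi(Q_n)\to\phi(Q)$ whenever
  $Q_n\to Q$ weakly with supports in a fixed compact set.
\end{definition}

An admissible test is bounded on the laws supported by a given compact
set. To see what concavity means, let $X_2$ be a Bernoulli variable
that selects one of two laws for the output. The first-order index
$\tau(D)-\tau(D\sm\set2)$ is then the gap in the concavity inequality
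for these two laws. Conversely, by Jensen's inequality, an admissible
test makes $\tau$ nondecreasing. This link goes back to
DeGroot~\cite{degroot}; see also~\cite{bect}. The tests
$\frac12\expec|Y-Y'|^\alpha$ with $0<\alpha\le2$, the tests built from
continuous characteristic kernels, and the quantile tests
of~\cite{fort} are all admissible.

\begin{definition}[faithful and subadditive tests]
  A Dirac test is faithful if, for every model with two inputs, $I=0$
  if and only if the model is additive. It is subadditive if $I\le0$
  for every model with two inputs.
\end{definition}

\subsection{The classification}

For a positive random variable $Z$ let
$\Ent Z=\expec(Z\log Z)-\expec Z\log\expec Z$. A \emph{L\'evy pair}
$(\Sigma,\nu)$ consists of a symmetric positive semidefinite
$m\times m$ matrix and a positive measure on $\real^m\sm\set0$ such
that
\begin{equation}
  \label{eq:moments}
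  \int|s|^2e^{r|s|}\,\nu(\diff s)<\infty\qquad\text{for every }r>0.
\end{equation}
The pair is \emph{nondegenerate} if no vector $v\ne0$ satisfies both
$\Sigma v=0$ and $s\cdot v=0$ for $\nu$-almost every $s$. For $m=1$
this just means that the pair is not zero. Put
\begin{equation}
  \label{eq:LK}
  \phi_{\Sigma,\nu}(Y)=\tfrac12\tr(\Sigma\cov Y)
  +\int\Ent(e^{s\cdot Y})\,\nu(\diff s).
\end{equation}

\begin{theorem}
  \label{thm:main}
  For an admissible Dirac test $\phi$ the following are equivalent:
  \begin{enumerate}[(i)]
  \item $\phi$ is faithful;
  \item $\phi$ is subadditive, and $I=0$ for every additive model;
  \item $\phi=\phi_{\Sigma,\nu}$ for a nondegenerate L\'evy pair
    $(\Sigma,\nu)$.
  \end{enumerate}
  The pair is unique, and every nondegenerate L\'evy pair defines an
  admissible Dirac test.
\end{theorem}

The idea for passing from (ii) to (iii) is this. Additive models
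maximize $I$. The first-order condition at these maxima says that the
gradient of the influence function of $\phi$ is additive under
convolution. Since second derivatives are symmetric, the Hessian of
$\phi$ must then be a kernel that depends only on the sum of its two
arguments. Concavity gives the kernel a sign, and such kernels are
Laplace transforms. The derivatives needed are not assumed to exist.
They are obtained from~\eqref{eq:leibniz}, through the identity
$(Q+h)*(Q-h)=Q*Q-h*h$.

\subsection{Examples}

\begin{example}[indices for the tails]
  Let $m=1$ and $\phi_s(Y)=s^{-2}\Ent(e^{sY})$. As $s\to0$ this tends
  to $\frac12\var Y$, which we call $\phi_0$. By
  Theorem~\ref{thm:main}, the faithful admissible tests are the
  mixtures of the family $(\phi_s)_{s\in\real}$. For $s\neq0$ one has
  \[
    s^2\phi_s(Y)=\min_{y\in\real}
    \expec\bigl[e^{sY}(s(Y-y)-1)+e^{sy}\bigr],
  \]
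  so each $\phi_s$ is a contrast test in the sense
  of~\cite{fort,fissler}.

  If $Y=\sum_jf_j(X_j)$ and $K_j(s)=\log\expec e^{sf_j(X_j)}$, then
  \[
    \tau(A)=\frac{\expec e^{sY}}{s^2}
    \sum_{j\in A}\bigl(sK_j'(s)-K_j(s)\bigr).
  \]
  The sum over $D$ is the Cram\'er rate function of $Y$ at the level
  $\sum_jK_j'(s)$, and each input receives its part of that rate. For
  instance let $Y=X_1+X_2$, where $X_1$ is a fair sign and $X_2$ equals
  $10$ with probability $10^{-3}$ and $0$ otherwise. The share
  $\tau(\set2)/\tau(D)$ is about $9\%$ for $s=0$ and $95\%$ for $s=1$.
  In both cases the shares of the two inputs add up to one.
\end{example}

\begin{example}[both halves of (ii) are needed]
  The test of Section~\ref{sec:question} is subadditive, because it
  equals $\int\var(\mathbf1\set{Y>t})\,\diff t$, but it is not
  faithful. The admissible test $\log\expec e^{Y-\expec Y}$ gives $I=0$
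  for additive models. It is shift-invariant and is not a multiple of
  the variance, so by Corollary~\ref{cor:variance} below it also gives
  $I=0$ for some model that is not additive.
\end{example}

\subsection{The place of the variance}

\begin{corollary}
  \label{cor:variance}
  Let $\phi$ be admissible and faithful. Each of the following
  conditions is equivalent to $\phi(Y)=\frac12\tr(\Sigma\cov Y)$ with
  $\Sigma$ positive definite:
  \begin{enumerate}[(a)]
  \item $\phi(Y+z)=\phi(Y)$ for all $Y$ and all constants $z$;
  \item there are $\lambda>1$ and $c>0$ such that
    $\phi(\lambda Y)=c\,\phi(Y)$ for all $Y$;
  \item $\phi(\frac12\delta_{-y}+\frac12\delta_y)\le e^{o(|y|)}$ as
    $|y|\to\infty$.
  \end{enumerate}
  In particular, an admissible test with
  $\phi(\frac12\delta_{-y}+\frac12\delta_y)=o(|y|^2)$ is never
  faithful.
  \begin{proof}
    The three conditions hold if $\nu=0$, and $\Sigma$ is then positive
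    definite by nondegeneracy. We show that each of them forces
    $\nu=0$. A shift by $z$ multiplies $\nu$ by $e^{s\cdot z}$, so (a)
    does by uniqueness. Under (b), uniqueness gives
    $\nu(\lambda^kS)=c^{-k}\nu(S)$ for $S=\set{1\le|s|<\lambda}$ and
    all integers $k$. By~\eqref{eq:moments} this requires $\nu(S)=0$,
    hence $\nu=0$. For (c), if $Y=\pm y$ with equal probabilities and
    $t=s\cdot y$, then
    \[
      \Ent(e^{s\cdot Y})=t\sinh t-\cosh t\,\log\cosh t
      \sim\tfrac12(\log2)\,e^{|t|}\qquad(|t|\to\infty).
    \]
    Thus $\nu\ne0$ causes exponential growth in some direction.
  \end{proof}
\end{corollary}

The last statement covers $\frac12\expec|Y-Y'|^\alpha$ for $\alpha<2$,
all bounded kernels, and the quantile tests. The tests with $\nu=0$
give the multivariate Sobol indices of~\cite{gjkl}, after a linear
change of coordinates.

\begin{remark}
  The restriction to independent inputs cannot be lifted. If $X_1$ and
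  $X_2$ are dependent, choose a Borel set $S$ such that
  $\Pr\set{X_1\in S\mid X_2}$ is not constant, and let
  $f(X)=v\mathbf1\set{X_1\in S}$ with $v\ne0$. This function is
  additive. Yet $I>0$ for every test in Theorem~\ref{thm:main}, because
  $\tau(\set2)=0$ and $\phi_{\Sigma,\nu}$ is strictly concave on the
  segment from $\delta_0$ to $\delta_v$.
\end{remark}

\section{The sign of the interaction effect}
\label{sec:easy}

We compute the interactions of $\phi_{\Sigma,\nu}$, which shows that
(iii) implies (i). We then show that (i) implies (ii).

\subsection{Interactions as mutual informations}

For $A\subset D\sm\set{i,j}$ let
\[
  \Delta^i\Delta^j\tau(A)=\tau(A\cup\set{i,j})-\tau(A\cup\set i)
  -\tau(A\cup\set j)+\tau(A).
\]
Let $f(X)=\sum_{S\subset D}f_S(X_S)$ be the Sobol decomposition. Let
$P^s$ be the law with density proportional to $e^{s\cdot f}$ with
respect to the law of $X$, and let $\MI_s$ denote conditional mutual
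information under $P^s$.

\begin{proposition}
  \label{prop:formula}
  Let $(\Sigma,\nu)$ be a nondegenerate L\'evy pair. Then
  $\phi_{\Sigma,\nu}$ is an admissible Dirac test and, with
  $B=D\sm(A\cup\set{i,j})$,
  \begin{equation}
    \label{eq:formula}
    -\Delta^i\Delta^j\tau(A)=
    \frac12\sum_{\set{i,j}\subset S\subset D\sm A}
    \expec|\Sigma^{1/2}f_S|^2
    +\int\expec(e^{s\cdot Y})\,\MI_s(X_i;X_j\mid X_B)\,\nu(\diff s).
  \end{equation}
  Moreover $\Delta^i\Delta^j\tau(\emptyset)=0$ if and only if $i$ and
  $j$ do not interact.
  \begin{proof}
    If $|Y|\le r$, the inequality $\Ent Z\le\var Z/\expec Z$ gives
    $\Ent(e^{s\cdot Y})\le r^2|s|^2e^{3r|s|}$. Hence
    $\phi_{\Sigma,\nu}$ is finite, and continuous by dominated
    convergence. Each term of~\eqref{eq:LK} is a linear function of the
    law minus a convex function of a linear one, and so is concave. If
    $\phi_{\Sigma,\nu}(Y)=0$, then $\Sigma Y$ is constant and so is
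    $s\cdot Y$ for $\nu$-almost every $s$. By nondegeneracy, any two
    points of the support of $Y$ coincide.

    The contribution of $\Sigma$ to $\tau(A)$ is
    $\frac12\sum_{S\cap A\ne\emptyset}\expec|\Sigma^{1/2}f_S|^2$, which
    gives the first term of~\eqref{eq:formula}. Put $Z=e^{s\cdot Y}$
    and $Z_S=\expec(Z\mid X_S)$. The contribution of $s$ to $\tau(A)$
    is $\expec[Z\log(Z/Z_{D\sm A})]$. Its contribution
    to~\eqref{eq:formula} is therefore
    \[
      \expec\Bigl[Z\log\frac{Z_{B\cup\set{i,j}}\,Z_B}
      {Z_{B\cup\set i}\,Z_{B\cup\set j}}\Bigr].
    \]
    This equals $\expec(Z)\MI_s(X_i;X_j\mid X_B)$, because
    $Z_S/\expec Z$ is the density of $X_S$ under $P^s$ with respect to
    a product measure.

    Take $A=\emptyset$. Let $L$ be the linear space of the vectors $s$
    such that $i$ and $j$ do not interact in $s\cdot f$. The mutual
    information vanishes if and only if $Z$ factors into a function of
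    $X_{D\sm\set j}$ and a function of $X_{D\sm\set i}$, that is, if
    and only if $s\in L$. The first term of~\eqref{eq:formula} vanishes
    if and only if $L$ contains the range of $\Sigma$. By
    nondegeneracy, the whole expression vanishes if and only if
    $L=\real^m$.
  \end{proof}
\end{proposition}

\subsection{Faithful tests are subadditive}

\begin{proposition}
  An admissible faithful test is subadditive.
  \begin{proof}
    Let the two inputs be uniform on $\set{1,\dots,n}$ with $n\ge4$
    even. A model is then an $n\times n$ table of vectors. The additive
    tables form a linear subspace of codimension $m(n-1)^2\ge2$, whose
    complement is connected. On this complement $I$ is continuous and
    does not vanish, so it has a constant sign. For the checkerboard
    table with entries $0$ and $v\ne0$, the three terms of~\eqref{eq:I}
    are equal and $I=-\phi(\frac12\delta_0+\frac12\delta_v)<0$. Thus
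    $I\le0$ for all tables.

    Any model can be realized with inputs uniform on $[0,1]$. It is
    then the limit in $L^1$ of uniformly bounded step functions on such
    grids. The laws and conditional laws in~\eqref{eq:tau} converge in
    probability for the Wasserstein distance. Hence $I$ converges, by
    continuity and boundedness of $\phi$.
  \end{proof}
\end{proposition}

\section{From the Leibniz rule to the formula}
\label{sec:hard}

In this section $\phi$ is admissible and satisfies (ii). In particular
it satisfies~\eqref{eq:leibniz}. We prove (iii) and the uniqueness of
the pair. The letters $i,j,k$ now denote coordinates of $\real^m$.

\subsection{Notation and smoothing}

For a function $g$ put $g_z=g(\cdot-z)$. For a function or a measure
$g$ put $M_g(s)=\int e^{s\cdot u}g(\diff u)$.

Let $\cS$ be the set of continuous probability densities $Q$ such that
$\Omega_Q=\set{Q>0}$ is a bounded open box with sides parallel to the
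axes. This set is stable under translation and convolution, and
$\Omega_{Q*N}=\Omega_Q+\Omega_N$. For $Q\in\cS$, let $E_Q$ be the
Banach space of continuous functions $g$ with $\int g=0$ and
\[
  \|g\|_Q=\inf\set{c:|g|\le cQ}<\infty.
\]
If $\|g\|_Q<1$, then $Q+g$ belongs to $\cS$ and has the same box as
$Q$. We shall use the bounds $\|g*N\|_{Q*N}\le\|g\|_Q$ and
$\|g*h\|_{Q*N}\le\|g\|_Q\|h\|_N$.

For $N\in\cP$ define $\phi^N(Q)=\int\phi(Q_y)N(\diff y)$. As an average
of shifted copies of $\phi$, this test is admissible and satisfies
(ii). Fix an infinitely differentiable $\kappa\in\cS$ and put
\[
  \phi_1=\phi^\kappa,\qquad\phi_2=(\phi_1)^\kappa=\phi^{\kappa*\kappa}.
\]
The Leibniz rule for $\phi_1$ reads
\begin{equation}
  \label{eq:phi2}
  \phi_2(Q)=\phi_1(Q*\kappa)-\int\ell\,\diff Q,\qquad
  \ell(x)=\phi_1(\kappa_x)=\int\phi(\kappa_y)\,\kappa(y-x)\,\diff y.
\end{equation}
The function $\ell$ is infinitely differentiable. We first prove the
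formula for $\phi_2$, and remove the smoothing at the end.

\subsection{The first derivative}

\begin{lemma}
  \label{lem:first}
  Let $Q\in\cS$ and $F_z(g)=\phi_1((Q+g)_z)$. Each $F_z$ is Fr\'echet
  differentiable on the ball $\|g\|_Q<1/4$. For $z$ in a compact set
  there is a constant $C$ such that, on this ball, $F_z'$ is bounded by
  $C$ and $C$-Lipschitz, and
  \begin{equation}
    \label{eq:taylor}
    |F_z(g+h)-F_z(g)-F_z'(g)[h]|\le C\|h\|_Q^2\qquad(\|h\|_Q<1/2).
  \end{equation}
  \begin{proof}
    Let $R\in\cS$ and $h\in E_R$ with $0<\varepsilon=\|h\|_R<1$. Since
    $R\pm h/\varepsilon$ are probability densities and $\phi\ge0$,
    concavity gives $\phi(R\pm h)\ge(1-\varepsilon)\phi(R)$. It also
    gives $\phi(R+h)+\phi(R-h)\le2\phi(R)$. Hence
    \begin{equation}
      \label{eq:lip}
      |\phi(R\pm h)-\phi(R)|\le\varepsilon\,\phi(R).
    \end{equation}
    Put $\omega(y)=2\phi(R_y)-\phi((R+h)_y)-\phi((R-h)_y)\ge0$.
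    Apply~\eqref{eq:leibniz} to the pairs $(R_z,R)$ and
    $((R+h)_z,R-h)$ and subtract:
    \begin{align*}
      \int\omega(z+y)R(y)\,\diff y
      ={}&\phi((R*R)_z)-\phi((R*R-h*h)_z)\\
      &+\int\bigl[\phi((R-h)_{z+y})-\phi((R+h)_{z+y})\bigr]h(y)\,\diff y.
    \end{align*}
    We have $|h|\le\varepsilon R$ and $|h*h|\le\varepsilon^2R*R$.
    By~\eqref{eq:lip} and~\eqref{eq:leibniz},
    \begin{equation}
      \label{eq:second}
      \int\omega(z+y)R(y)\,\diff y\le2\varepsilon^2\phi((R*R)_z).
    \end{equation}

    Now let $R=Q+g$ with $\|g\|_Q<1/4$, and let $\|h\|_Q<1/2$. Then
    $R\ge Q/2$ and $\varepsilon\le2\|h\|_Q$. By compactness there are
    $c$ and finitely many points $z_n$ such that
    $\kappa\le c\sum_nQ_{z_n}\le2c\sum_nR_{z_n}$. Since $\omega\ge0$,
    summing~\eqref{eq:second} at the points $z+z_n$ gives
    \[
      0\le2F_z(g)-F_z(g+h)-F_z(g-h)\le C\|h\|_Q^2,
    \]
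    with $C$ uniform for $z$ in a compact set.

    The rest is a standard fact about concave functions.
    By~\eqref{eq:lip} applied to $\phi_1$, the concave function $F=F_z$
    is continuous on the open unit ball. It has a supergradient $L$ at
    $g$, whose norm is uniformly bounded. Then $F(g+h)\le F(g)+L[h]$ and
    \[
      F(g+h)\ge2F(g)-F(g-h)-C\|h\|_Q^2\ge F(g)+L[h]-C\|h\|_Q^2.
    \]
    This proves~\eqref{eq:taylor}. Let $\tilde L$ be the derivative at
    another point $\tilde g$ of the ball, and let
    $\|h\|_Q=\|g-\tilde g\|_Q=r$. Then
    \[
      F(\tilde g)+\tilde L[h]-Cr^2\le F(\tilde g+h)
      \le F(g)+L[\tilde g-g]+L[h]\le F(\tilde g)+Cr^2+L[h].
    \]
    Hence $\|\tilde L-L\|\le2Cr$.
  \end{proof}
\end{lemma}

Write $\phi_1'(R)[h]$ for the derivative of $\phi_1$ at $R\in\cS$ in
the direction $h\in E_R$. For $x\in\Omega_Q$, the function
$(\partial_i\kappa)_x$ has compact support in $\Omega_{Q*\kappa}$. It
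belongs to $E_{Q*\kappa}$ and depends continuously on $x$. We may
therefore define a vector $G_Q(x,u)$, for $x\in\Omega_Q$ and
$u\in\real^m$, by
\[
  G^i_Q(x,u)=-\phi_1'\bigl((Q*\kappa)_{u-x}\bigr)
  \bigl[(\partial_i\kappa)_u\bigr]-\partial_i\ell(u).
\]
This is the gradient at $u$ of the influence function of $\phi_2$, at
the translate of $Q$ that brings $x$ to $u$. By definition,
\begin{equation}
  \label{eq:Gshift}
  G_{Q_z}(x+z,u)=G_Q(x,u).
\end{equation}
Apply Lemma~\ref{lem:first} to $Q*\kappa$. By~\eqref{eq:taylor}, the
map $z\mapsto F_z'(0)[h]$ is a locally uniform limit of continuous
difference quotients. Together with the bound on $F_z'$, this shows
that $G_Q$ is continuous. The lemma also gives
\begin{equation}
  \label{eq:Glip}
  |G_{Q+g}(x,u)-G_{Q+\tilde g}(x,u)|\le C\|g-\tilde g\|_Q
  \qquad(\|g\|_Q,\|\tilde g\|_Q<1/4),
\end{equation}
with $C$ locally uniform in $(x,u)$.

\subsection{The first-order condition}

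The next lemma is the only place where subadditivity is used.

\begin{lemma}
  \label{lem:additive}
  For $Q,N\in\cS$, $x\in\Omega_Q$, $y\in\Omega_N$ and $u\in\real^m$,
  \begin{equation}
    \label{eq:Gadd}
    G_{Q*N}(x+y,u)=G_Q(x,u)+G_N(y,u).
  \end{equation}
  \begin{proof}
    Let $Z$ have density $R\in\cS$. Let $W$ be a bounded random vector
    that vanishes unless $Z$ lies in a compact set $K\subset\Omega_R$.
    The law of $Z+tW$, convolved with $\kappa$, has the density
    \[
      \expec\kappa_{Z+tW}
      =R*\kappa-t\sum_i\expec[W_i(\partial_i\kappa)_Z]+O(t^2).
    \]
    The remainder is $O(t^2)$ in the supremum norm. For small $t$ it is
    supported in a fixed compact subset of $\Omega_{R*\kappa}$, so it
    is also $O(t^2)$ in $E_{R*\kappa}$. From~\eqref{eq:phi2}
    and~\eqref{eq:taylor} we get
    \begin{equation}
      \label{eq:displace}
      \phi_2(Z+z+tW)=\phi_2(Z+z)+t\expec[W\cdot G_R(Z,Z+z)]+O(t^2).
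    \end{equation}
    For given $R$ and $K$, the remainder is uniform over bounded $z$
    and uniformly bounded $W$.

    Let $X_1$ and $X_2$ be independent with densities $Q$ and $N$, and
    put $U=X_1+X_2+z$. Let $\theta$ be a continuous $\real^m$-valued
    function with compact support in $\Omega_Q\times\Omega_N$. Let
    $I(t)$ be the interaction effect, for $\phi_2$, of the model
    $U+t\theta(X_1,X_2)$. Apply~\eqref{eq:displace} unconditionally,
    then given $X_2$, then given $X_1$. This yields
    \[
      I'(0)=\expec\Bigl[\theta(X_1,X_2)\cdot
      \bigl(G_{Q*N}(X_1+X_2,U)-G_Q(X_1,U)-G_N(X_2,U)\bigr)\Bigr].
    \]
    By (ii) we have $I(t)\le0=I(0)$, and so $I'(0)=0$. Since $\theta$
    is arbitrary and $G$ is continuous, \eqref{eq:Gadd} holds for
    $u=x+y+z$. Finally $z$ is arbitrary.
  \end{proof}
\end{lemma}

\subsection{The second derivative}

Let $\cD_Q$ be the space of the functions in $C_c^\infty(\Omega_Q)$
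with zero integral. As $\Omega_Q$ is a box, $\cD_Q$ is spanned by the
functions $\partial_i\gamma$ with $\gamma\in C_c^\infty(\Omega_Q)$.

\begin{lemma}
  \label{lem:hessian}
  Let $Q\in\cS$. On every finite-dimensional subspace of $\cD_Q$, the
  map $g\mapsto\phi_2(Q+g)$ is of class $C^2$ near $0$. Let $-H_Q$ be
  its Hessian at $0$. Then $H_Q$ is a symmetric positive semidefinite
  form on $\cD_Q$, and
  \begin{equation}
    \label{eq:Hbound}
    |H_Q(g,h)|\le C\,\|g*\kappa\|_{Q*\kappa}\|h*\kappa\|_{Q*\kappa}.
  \end{equation}
  If $N$ belongs to $\cS$ or is a Dirac measure, then
  \begin{equation}
    \label{eq:key}
    H_{Q*N}(g*N,h)=H_Q(g,h)
    \qquad(g\in\cD_Q,\ h\in\cD_Q\cap\cD_{Q*N}).
  \end{equation}
  \begin{proof}
    Let $R=Q+g$ and $\|g\|_Q,\|h\|_Q\le1/10$. By~\eqref{eq:Gadd},
    \[
      (G_{R+h}+G_{R-h}-2G_R)(x,u)=(G_{R*R-h*h}-G_{R*R})(2x,u).
    \]
    Both densities on the right are within $0.22$ of $Q*Q$ for the norm
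    $\|\cdot\|_{Q*Q}$. By~\eqref{eq:Glip}, the right side is
    $O(\|h\|_Q^2)$. On a finite-dimensional space, a continuous
    function with such second differences becomes concave when a large
    quadratic is subtracted. The last paragraph of the proof of
    Lemma~\ref{lem:first} then shows that it is $C^1$. So
    $g\mapsto G_{Q+g}(x,u)$ is $C^1$ near $0$ on finite-dimensional
    subspaces. Put
    \[
      \Gamma_Q[g](x,u)=\frac{\diff}{\diff t}G_{Q+tg}(x,u)\Big|_{t=0}.
    \]
    Replace $Q$ by $Q+tg$ in~\eqref{eq:Gadd} and differentiate. For
    $N\in\cS$ and $y\in\Omega_N$ we get
    $\Gamma_{Q*N}[g*N](x+y,u)=\Gamma_Q[g](x,u)$. Taking $\Omega_N$
    large and varying $x$ with $x+y$ fixed, we see that $\Gamma_Q[g]$
    does not depend on $x$. Thus, as functions of $u$,
    \begin{equation}
      \label{eq:Gamma}
      \Gamma_{Q*N}[g*N]=\Gamma_Q[g].
    \end{equation}
    By~\eqref{eq:Gshift} this also holds when $N$ is a Dirac measure.

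    We have
    $\partial_i\gamma*\kappa=\int\gamma(u)(\partial_i\kappa)_u\,\diff u$.
    By~\eqref{eq:phi2}, the derivative of $\phi_2$ at $R$ in the
    direction $\partial_i\gamma$ is therefore
    $-\int\gamma(u)G_R^i(u,u)\,\diff u$. By~\eqref{eq:Glip} and
    dominated convergence, this is a $C^1$ function of $R=Q+g$ on
    finite-dimensional subspaces. Hence $\phi_2$ is $C^2$ there, and
    \[
      H_Q(g,\partial_i\gamma)=\int\gamma(u)\,\Gamma_Q^i[g](u)\,\diff u.
    \]
    Now~\eqref{eq:key} follows from~\eqref{eq:Gamma}, by writing $h$ as
    a sum of derivatives of test functions in the box
    $\Omega_Q\cap\Omega_{Q*N}$. The sign of $H_Q$ comes from concavity.
    The bound~\eqref{eq:Hbound} comes from~\eqref{eq:phi2} and the
    Lipschitz property of $\phi_1'$.
  \end{proof}
\end{lemma}

In~\eqref{eq:key} only one argument is convolved with $N$, although
$H$ is symmetric. This is what determines $H$.

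\begin{lemma}
  \label{lem:laplace}
  There is a L\'evy pair $(\Sigma,\nu)$ such that the matrix-valued
  measure $\sigma=\Sigma\,\delta_0+ss^{\top}\nu(\diff s)$ satisfies
  \begin{equation}
    \label{eq:Hformula}
    H_Q(\partial_i\gamma,\partial_j\beta)
    =\int\frac{M_\gamma M_\beta}{M_Q}\,\diff\sigma^{ij}
  \end{equation}
  for all $Q\in\cS$ with $0\in\Omega_Q$ and all
  $\gamma,\beta\in C_c^\infty(\Omega_Q)$.
  \begin{proof}
    \emph{The kernel depends on a sum.} Suppose that $g,h,g_z,h_z$ all
    belong to $\cD_Q$. Using~\eqref{eq:key} twice with $N=\delta_z$,
    \begin{equation}
      \label{eq:hankel}
      H_Q(g,h_z)=H_{Q_z}(g_z,h_z)=H_{Q_z}(h_z,g_z)=H_Q(h,g_z)=H_Q(g_z,h).
    \end{equation}
    Let $\eta^\varepsilon$ be a smooth probability density supported in
    $[-\varepsilon,\varepsilon]^m$. As $\varepsilon\to0$, the function
    $(\partial_i\eta^\varepsilon)_u*\kappa$ tends to
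    $(\partial_i\kappa)_u$ in $E_{Q*\kappa}$, locally uniformly in
    $u\in\Omega_Q$. By~\eqref{eq:Hbound}, the continuous functions
    \[
      (u,v)\mapsto H_Q\bigl((\partial_i\eta^\varepsilon)_u,
      (\partial_j\eta^\varepsilon)_v\bigr)
    \]
    converge locally uniformly on $\Omega_Q\times\Omega_Q$.
    By~\eqref{eq:hankel} they depend only on $u+v$. Call the limit
    $b_Q^{ij}(u+v)$. The matrix $b_Q$ is continuous and symmetric on
    $2\Omega_Q$. For every $w\in\real^m$, the kernel $w^\top b_Q(u+v)w$
    is positive semidefinite. Integrating against $\gamma(u)\beta(v)$
    and using~\eqref{eq:Hbound} to pass to the limit, we get
    \[
      H_Q(\partial_i\gamma,\partial_j\beta)
      =\iint b_Q^{ij}(u+v)\,\gamma(u)\beta(v)\,\diff u\,\diff v.
    \]

    \emph{The kernel is a Laplace transform.} By
    Proposition~\ref{prop:widder} in the Appendix, each $w^\top b_Qw$
    is the Laplace transform of a positive measure. By polarization and
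    uniqueness, $b_Q$ is the Laplace transform of a measure $\sigma_Q$
    with symmetric positive semidefinite values. Thus
    \begin{equation}
      \label{eq:sigmaQ}
      H_Q(\partial_i\gamma,\partial_j\beta)
      =\int M_\gamma M_\beta\,\diff\sigma_Q^{ij}.
    \end{equation}
    These integrals, for $\gamma$ and $\beta$ supported near $0$,
    determine the measure.

    \emph{Dependence on $Q$.} Suppose that $\Omega_Q$ and $\Omega_N$
    both contain $0$. Then $\Omega_Q\subset\Omega_{Q*N}$,
    and~\eqref{eq:key} and~\eqref{eq:sigmaQ} give
    $M_N\sigma_{Q*N}=\sigma_Q$. Exchanging $Q$ and $N$, we obtain
    \[
      M_Q\sigma_Q=M_QM_N\sigma_{Q*N}=M_N\sigma_N.
    \]
    So $\sigma=M_Q\sigma_Q$ does not depend on $Q$,
    and~\eqref{eq:Hformula} holds. For $u\in\Omega_Q$,
    \[
      \int e^{s\cdot u}\,\tr\sigma(\diff s)
      =\int\tr b_Q(u+x)\,Q(x)\,\diff x<\infty,
    \]
    because $u+\overline{\Omega}_Q$ is a compact subset of $2\Omega_Q$.
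    The box can be arbitrarily large, so $\tr\sigma$ has all
    exponential moments.

    \emph{The form of $\sigma$.} We have
    $\partial_i\partial_k\gamma=\partial_k\partial_i\gamma$ and
    $M_{\partial_k\gamma}=-s_kM_\gamma$. Hence~\eqref{eq:Hformula}
    gives $s_k\sigma^{ij}=s_i\sigma^{kj}$. Using this twice, together
    with the symmetry of $\sigma$,
    \[
      |s|^2\sigma^{ij}=s_i\sum_ks_k\sigma^{jk}=s_is_j\tr\sigma.
    \]
    It remains to put $\Sigma=\sigma(\set0)$, and
    $\nu=|s|^{-2}\tr\sigma$ on $\real^m\sm\set0$.
  \end{proof}
\end{lemma}

\subsection{End of the proof of Theorem~\ref{thm:main}}

As a function of the law $Q$, the entropy $\Ent(e^{s\cdot Y})$ is a
linear term minus $M_Q(s)\log M_Q(s)$. Its Hessian in the directions
$g,h\in\cD_Q$ is $-M_gM_h/M_Q$, which is bounded by $C|s|^2e^{r|s|}$.
The Hessian of $\frac12\tr(\Sigma\cov Y)$ is
$-(\int ug)^\top\Sigma(\int uh)$. It follows that the Hessian of
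$-\phi_{\Sigma,\nu}$ is the right side of~\eqref{eq:Hformula}. Since
this expression determines $\sigma$, a L\'evy pair is determined by its
functional. This is the uniqueness statement.

Let $(\Sigma,\nu)$ be the pair of Lemma~\ref{lem:laplace} and put
$\chi=\phi_2-\phi_{\Sigma,\nu}$. Given $R,\tilde R\in\cP$, choose
$N\in\cS$ whose box contains $0$ and both supports. For small
$\varepsilon$, the segment
\[
  \varepsilon N+(1-\varepsilon)\bigl((1-t)R+t\tilde R\bigr)
  *\eta^\varepsilon\qquad(0\le t\le1)
\]
lies in $\cS$, has the box $\Omega_N$, and has its direction in
$\cD_N$. The second derivative of $\chi$ vanishes along it. Letting
$\varepsilon\to0$, we see that $\chi$ is affine on $\cP$. As $\chi$
vanishes at Dirac measures, it vanishes at finitely supported laws, and
by continuity everywhere.

We have shown that, for every kernel $J=\kappa*\kappa$, there is a
L\'evy pair with $\phi^J=\phi_{\Sigma_J,\nu_J}$. Since
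$\Ent(e^{s\cdot(Y+y)})=e^{s\cdot y}\Ent(e^{s\cdot Y})$, we have
$(\phi_{\Sigma,\nu})^N=\phi_{\Sigma,M_N\nu}$. If $\tilde J$ is another
such kernel, then $(\phi^J)^{\tilde J}=(\phi^{\tilde J})^J$. Uniqueness
gives $\Sigma_J=\Sigma_{\tilde J}$ and
$M_{\tilde J}\nu_J=M_J\nu_{\tilde J}$. So $\Sigma=\Sigma_J$ and
$\nu=\nu_J/M_J$ do not depend on $J$. They form a L\'evy pair, because
$M_J(s)\ge e^{-r|s|}$ for some $r$. Thus
$\phi^J=(\phi_{\Sigma,\nu})^J$ for every $J$. Letting the support of
$\kappa$ shrink to $0$ gives $\phi=\phi_{\Sigma,\nu}$.

If a vector $v$ violated nondegeneracy, then $\phi$ would vanish at
$\frac12\delta_0+\frac12\delta_v$. This is impossible for a Dirac test,
and the proof is complete.\qed

\section{Weighted factorial effects}
\label{sec:weights}

With more than two inputs, the analyst chooses weights as well as a
test. Fix $i\ne j$ and nonnegative weights $p(A)$, indexed by
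$A\subset D\sm\set{i,j}$, that sum to one. The interaction effect
of~\cite{mazo} is
\[
  I(\set{i,j})=\sum_{A\subset D\sm\set{i,j}}p(A)\,\Delta^i\Delta^j\tau(A).
\]
We say that it \emph{detects interactions} if, for every model with $d$
inputs, it vanishes exactly when $i$ and $j$ do not interact.

\begin{theorem}
  \label{thm:weights}
  Let $\phi$ be an admissible Dirac test and let $d\ge2$. The effect
  $I(\set{i,j})$ detects interactions if and only if
  $\phi=\phi_{\Sigma,\nu}$ for a nondegenerate L\'evy pair and one of
  the following holds:
  \begin{enumerate}[(a)]
  \item $p(\emptyset)=1$;
  \item $p(\emptyset)>0$ and $\nu=0$.
  \end{enumerate}
  \begin{proof}
    Condition (a) is sufficient by Proposition~\ref{prop:formula}.
    Assume (b). All the terms of $I(\set{i,j})$ have the same sign, so
    $I(\set{i,j})=0$ implies $\Delta^i\Delta^j\tau(\emptyset)=0$, and
    $i$ and $j$ do not interact. Conversely, if they do not interact,
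    then $f_S=0$ for all $S\supset\set{i,j}$, and~\eqref{eq:formula}
    vanishes for every $A$.

    Now suppose that the effect detects interactions. If $f$ depends
    only on $X_i$ and $X_j$, then $\tau(A)=\tau(A\cap\set{i,j})$, and
    $I(\set{i,j})$ reduces to~\eqref{eq:I}. So $\phi$ is faithful and
    Theorem~\ref{thm:main} applies. For the rest of the proof the
    inputs are fair signs.

    In the model $f(X)=vX_1\cdots X_d$ with $v\neq0$, inputs $i$ and
    $j$ interact. But $\tau$ is constant on nonempty sets, so
    $\Delta^i\Delta^j\tau(A)=0$ for $A\ne\emptyset$. Hence
    $p(\emptyset)>0$.

    Suppose that $\nu\ne0$ and that $p(A)>0$ for some nonempty $A$.
    Choose $k\in A$, and choose $v$ such that
    $\nu\set{s:s\cdot v\ne0}>0$. In the model $f(X)=v(X_i+X_j)X_k$,
    inputs $i$ and $j$ do not interact. Under $P^s$, the pair
    $(X_i,X_j)$ is independent of $X_B$, where
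    $B=D\sm(A\cup\set{i,j})$, and its law is proportional to
    $\cosh((s\cdot v)(x_i+x_j))$. This is not a product law when
    $s\cdot v\ne0$. By~\eqref{eq:formula} we get $I(\set{i,j})<0$, a
    contradiction.
  \end{proof}
\end{theorem}

Equal weights and Shapley weights, both considered in~\cite{mazo}, are
positive on every subset. With these weights and $d\ge3$, only the
variance detects interactions. The entropy tests call for the weight
$p(\emptyset)=1$, which in the case of the variance gives the superset
importance of Liu and Owen~\cite{liuowen}.

\section{Why sums?}
\label{sec:scale}

One may object that additivity is a notion tailored to the variance.
Another test might single out another way of combining two inputs as
being free of interaction. We show that this can only happen through a
change of scale.

Let $m=1$. A \emph{combination rule} is a continuous function
$F:\real^2\to\real$ that is a bijection of $\real$ in each variable
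when the other is fixed. It is \emph{interaction-free} for $\phi$ if
the model $F(X_1,X_2)$ has $I=0$ for all bounded independent inputs.
Call $\phi$ \emph{differentiable} if there is a function $V(Q,u)$,
jointly continuous when $Q$ ranges over the laws on any compact set,
such that
\[
  \frac{\diff}{\diff t}\phi(Z+tW)\Big|_{t=0}=\expec[W\,V(Q,Z)]
\]
whenever $(Z,W)$ takes finitely many values and $Z$ has law $Q$.

\begin{theorem}
  \label{thm:scale}
  Let $\phi$ be an admissible, subadditive and differentiable Dirac
  test. Suppose that a combination rule $F$ is interaction-free for
  $\phi$. Then there are homeomorphisms $h,a,b$ of $\real$ and a
  nonzero L\'evy pair such that
  \[
    h(F(x,y))=a(x)+b(y)\qquad\text{and}\qquad
    \phi(Y)=\phi_{\Sigma,\nu}(h(Y)).
  \]
  \begin{proof}
    Fix $u\in\real$ and write $u=F(x_0,y_0)$. Let $X_1$ and $X_2$ have
    the laws $(1-\varepsilon)\delta_x+\varepsilon\delta_{x_0}$ and
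    $(1-\varepsilon)\delta_y+\varepsilon\delta_{y_0}$. Add $t$ to the
    value of the model at the single point $(x_0,y_0)$. The interaction
    effect is maximal at $t=0$, so its derivative vanishes there.
    Denoting laws by $\mathscr L$, this says that
    \[
      V(\mathscr LF(X_1,X_2),u)
      =V(\mathscr LF(X_1,y_0),u)+V(\mathscr LF(x_0,X_2),u).
    \]
    Put $h_u(v)=V(\delta_v,u)$ and let $\varepsilon\to0$. We get
    \begin{equation}
      \label{eq:web}
      h_u(F(x,y))=h_u(F(x,y_0))+h_u(F(x_0,y))\qquad(x,y\in\real).
    \end{equation}
    In particular $h_u(u)=0$. If every $h_u$ were constant, and hence
    zero, we would have
    \[
      \phi((1-\varepsilon)\delta_0+\varepsilon\delta_1)
      =\varepsilon\int_0^1
      V((1-\varepsilon)\delta_0+\varepsilon\delta_r,r)\,\diff r
      =o(\varepsilon).
    \]
    But by concavity the left side is at least
    $2\varepsilon\,\phi(\frac12\delta_0+\frac12\delta_1)$ for
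    $\varepsilon\le1/2$. So some $h=h_u$ is not constant. It is
    continuous, and~\eqref{eq:web} has the form $h(F(x,y))=a(x)+b(y)$.

    The maps $T=F(\cdot,y')\circ F(\cdot,y)^{-1}$ are homeomorphisms of
    $\real$ that satisfy $h\circ T=h+b(y')-b(y)$. Any point can be sent
    to any other by such a map. If $h$ were not injective, it would
    have a local extremum, say a maximum. It would then have a local
    maximum at every point. On any compact interval, its set of
    minimizers would be both open and closed, and $h$ would be
    constant. So $h$ is injective. Its range is an interval invariant
    under a nonzero translation, and hence is $\real$. Thus $h$ is a
    homeomorphism, and so are $a$ and $b$.

    The test $\psi(Z)=\phi(h^{-1}(Z))$ is admissible and subadditive.
    For independent bounded $Z_1$ and $Z_2$ we have
    $h^{-1}(Z_1+Z_2)=F(a^{-1}(Z_1),b^{-1}(Z_2))$. Hence $\psi$ gives
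    $I=0$ for additive models, and Theorem~\ref{thm:main} applies
    to $\psi$.
  \end{proof}
\end{theorem}

\begin{example}
  The Gaussian kernel test $1-\expec e^{-(Y-Y')^2}$ is admissible and
  differentiable, and it is subadditive by the decomposition
  of~\cite{daveiga}. It is bounded, whereas
  $\phi_{\Sigma,\nu}(h(Y))$ is not. So this test finds an interaction
  in every combination rule, for suitable laws of the inputs.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

Every Dirac test tells which inputs are superfluous. Among admissible
tests, only those of the form~\eqref{eq:LK} also tell whether the
inputs interact. For a scalar output they are generated by a single
family $(\phi_s)$, in which $s$ selects the part of the output's
distribution under study and $s=0$ gives the variance. An analyst can
therefore move from the centre of the distribution to its tails and
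keep the meaning of interactions. With a robust test that meaning is
lost, and the interaction effect should not be read as evidence for or
against additivity.

We have worked with bounded outputs. The restrictions we found apply
all the more to tests defined on larger classes of laws. We have also
taken the test to be fixed. The Cram\'er--von Mises index~\cite{gkl}
uses a test that depends on the output's law and is not covered. It
cannot be faithful either, since it is invariant under increasing
transformations of the output and additivity is not.

Two questions remain open. We do not know whether concavity in
Theorem~\ref{thm:main} follows from the other assumptions, nor whether
differentiability can be removed from Theorem~\ref{thm:scale}.

\appendix

\section{Kernels that depend on a sum}

We used the following theorem, due to Bernstein and
Widder~\cite{widder} for $m=1$. For several variables
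see~\cite{devinatz,shucker}.

\begin{proposition}
  \label{prop:widder}
  Let $\Omega\subset\real^m$ be an open box that contains $0$. Let $b$
  be a continuous real function on $2\Omega$ such that
  $\sum_{k,l}c_kc_l\,b(u_k+u_l)\ge0$ for all finite families
  $u_k\in\Omega$ and $c_k\in\real$. Then there is a finite positive
  measure $\mu$ on $\real^m$ such that
  $b(u)=\int e^{s\cdot u}\mu(\diff s)$ for all $u\in2\Omega$.
\end{proposition}

We also used the fact that a signed measure whose Laplace transform
converges absolutely near $0$ is determined by the values of that
transform near $0$.

\end{document}
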